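# The Price of Eagerness in Parameter Server Consistency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter servers gain throughput by letting workers read out-of-date parameters. Dai et al. proposed to judge such a system by its *staleness profile*, the distribution of the ages of its reads, and argued that an eager, fresher profile gives more progress per clock. We determine how far this principle holds for constant-step gradient descent on ill-conditioned, smooth, strongly convex objectives. With $P$ workers and staleness bound $s\ge1$, making reads fresher can slow convergence by a factor $\Theta(s\min\{s,\sqrt P\})$, even after the step size is retuned. This follows from a general result: for every profile that a network may impose, we find the best rate achievable by any profile at least as stale, up to absolute constants in the rate and in the staleness bound. The lower bound uses only scalar quadratics. The matching construction works for every objective in the class and leaves the update rule unchanged.

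## 1 Introduction

Large machine learning models are often trained by workers that share parameters through a Parameter Server (PS). The Stale Synchronous Parallel (SSP) model [2] allows a read to be up to $s$ clocks old, but systems with the same $s$ can behave very differently. Dai et al. [1] measured a nearly uniform staleness profile for a lazy implementation and a much fresher one for their Eager SSP (ESSP). They explained the advantage of ESSP with a bound for stochastic gradient descent (SGD) that improves as the mean and variance of staleness decrease.

Two questions remain. (1) Can a bound that always favors fresher reads be sharpened until it describes the true rate? (2) A server cannot deliver values sooner than the network allows, but it can deliver older ones. For a given network, what is the best rate obtainable this way?

We answer both for smooth, strongly convex objectives and a tuned constant step. The answer to the first is no. Every such bound is off, on some profile, by as large a factor as the bound that uses only $s$ can ever be. The answer to the second is an explicit three-term formula in the network's distribution function. For example, the lazy profile is beaten by a factor $\Theta(\min\{(sP)^{2/3},s^2\})$ by making its reads *older*, while their ages stay $O(s)$.

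## 2 Consistency Models and Staleness Profiles

Let $f:\mathbb R^d\to\mathbb R$ be $1$-smooth and $1/\kappa$-strongly convex, with minimizer $x^*$. We assume $\kappa\ge9$ throughout. At clock $c$, worker $i$ reads a state of age $\tau_{i,c}$ and contributes an additive update:

$$x_{c+1}=x_c-au_c,\qquad u_c=\frac1P\sum_{i=1}^P\big(\nabla f(x_{c-\tau_{i,c}})+\zeta_{i,c}\big).\tag{1}$$

Here $a>0$ is the step size, $\zeta_{i,c}$ is gradient noise, and $x_j=x_0$ for $j<0$. If all ages are at most $s$, these reads satisfy the formal SSP condition of [1].

### 2.1 Lazy and eager profiles

A *profile* $p$ is a finitely supported distribution on $\{0,1,\dots\}$. Write $F_p(k)=\Pr_p[\tau<k]$. The *width* of $p$ is the least $n$ with $F_p(n)=1$, so SSP with bound $s$ allows width $s+1$.

We write $p\preceq q$, and call $p$ *fresher* than $q$, if $F_p\ge F_q$ everywhere. Equivalently, the two can be coupled so that no read under $p$ is older than the corresponding read under $q$.

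### 2.2 Hold-back Stale Synchronous Parallel (HSSP)

Our construction keeps a fraction of the reads fairly recent and spreads the others over a long window.

**HSSP profile.** Fix integers $\ell,M\ge1$ and $0<w\le1/2$. Let $B$ be the minimum of three independent uniform draws from $\{0,\dots,M-1\}$. A read has age $\ell-1$ with probability $w$, and age $\ell-1+B$ otherwise.

Informally, the old reads act as momentum, and the recent ones damp the resulting oscillations.

## 3 Theoretical Analysis

All proofs are in the appendix. The letter $C$ denotes an absolute constant that may change between occurrences, and the constants in $\Theta(\cdot)$ are absolute. We adopt the two assumptions of [1], stated here for read ages.

**Assumption 1.** The ages $\tau_{i,c}$ are i.i.d. draws from the profile.

**Assumption 2.** The ages at clock $c$ are independent of the history $\mathcal F_c$ before that clock. Given $\mathcal F_c$, the pairs $(\tau_{i,c},\zeta_{i,c})$ are independent across workers. Given also $\tau_{i,c}$, the noise $\zeta_{i,c}$ has mean zero and second moment at most $\sigma^2$.

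Let $N(q,a)$ be the infimum of all $N>0$ such that, with profile $q$ and $\sigma=0$,

$$\mathbb E f(x_c)-f(x^*)=O(e^{-c/N})\quad\text{as }c\to\infty$$

for every $d$, $f$ and $x_0$. The *convergence time* of $q$ is $N(q)=\inf_aN(q,a)$. It counts the clocks needed per factor $e$ of accuracy. The following baseline is known up to constants (see [3]).

**Lemma 1.** (SGD under SSP, worst-case bound) *Every profile $q$ of width at most $S$ has $N(q)\le2S\kappa$.*

### 3.1 Lower and upper bounds

**Theorem 2.** (SGD under SSP, necessary conditions) *Let $q$ have width at most $S$, and suppose $N(q,a)<\infty$.*

1. *$N(q,a)\ge(\kappa-1)/(4a)$.*
2. *If $\kappa\ge S\sqrt P$ and $aS>1$, there is an integer $\ell\ge1$ such that*
$$a^2\ell\le CP,\qquad a\ell^2\le CS,\qquad F_q(\ell)\ge\frac1{2a\ell},\qquad F_q(k)\ge\frac{k}{CS}\quad(\ell\le k\le S).$$

Fast convergence therefore needs a large step, and a large step constrains the whole profile. The condition $a^2\ell\le CP$ comes from the variance caused by random reads. Theorem 6 of [1], which uses vanishing steps, treats this variance as a high-order term. With constant steps it is one of the limits on the rate.

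HSSP shows that these conditions are essentially the only obstacles.

**Theorem 3.** (SGD under HSSP, convergence in expectation) *There is an absolute $\varepsilon\in(0,1/24]$ with the following property. Suppose*

$$\frac{\ell}{\varepsilon M}\le w\le\frac12,\qquad a\le\varepsilon\min\Big\{\frac1{w\ell},\,Pw\Big\},$$

*and put $N_0=(M+\kappa/a)/\varepsilon$. Under the HSSP profile, for every $f$ and every $T\ge0$,*

$$\mathbb Ef(x_T)-f(x^*)\le N_0^{\,C}\big(e^{-T/N_0}|x_0-x^*|^2+\sigma^2\big).$$

### 3.2 The best rate for a given network

Suppose the network imposes a profile $p$ of width $n$. For an integer $S\ge n$, define

$$N^*(p,S)=\inf\{N(q):\ p\preceq q,\ q\text{ has width at most }S\}.$$

Call $\ell\in\{1,\dots,n\}$ *admissible for $S$* if $F_p(k)\ge k/S$ for all integers $k$ with $\ell\le k\le n$. The value $\ell=n$ is always admissible. Set

$$D(p,S)=\min_{\ell\text{ admissible for }S}\left\{\sqrt{\frac\ell P}+\frac1{P\,F_p(\ell)}+\frac{\ell^2}S\right\}.$$

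**Theorem 4.** (SGD under SSP, optimal rate for every network) *There is an absolute integer $A\ge9$ such that, for all $p$, $P$, $S\ge n$ and $\kappa\ge S\sqrt P$,*

$$N^*(p,S)\ge\frac{\kappa\,D(p,AS)}A,\qquad N^*(p,AS)\le A\,\kappa\,D(p,S).$$

*An HSSP profile attains the upper bound.*

The first term of $D$ pays for the randomness of the reads. The second pays for a shortage of recent reads, and the third for the finite staleness bound.

### 3.3 Comparison of fresher and staler profiles

**Theorem 5.** (SGD under SSP, price of eagerness) *If $\kappa\ge S\sqrt P$, then over profiles of width at most $S$,*

$$\sup_{p\preceq q}\frac{N(p)}{N(q)}=\Theta\big(S\min\{S,\sqrt P\}\big).$$

*The upper bound holds for all pairs, ordered or not. For $S\ge3A^2$, the lower bound is attained by a pair in which the fresher profile $p$ also has the smaller variance.*

Knowing that one profile is fresher than another thus gives no better guarantee on their relative speed than knowing nothing.

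Consider any upper bound on $N$ that is nondecreasing in the maximum, mean, variance and quantiles of the age. For this pair, its value at $q$ is at least $N(p)$, so it overestimates $N(q)$ by a factor $\Omega(S\min\{S,\sqrt P\})$. Lemma 1 never overestimates by more than that order.

## 4 Realizing HSSP in a Parameter Server

Any $q\succeq p$ can be produced by the client. Suppose its newest available state has age $\tau\sim p$. It draws $U$ uniformly from $(F_p(\tau),F_p(\tau+1)]$ and returns the state of age

$$\tau'=\min\{k:F_q(k+1)\ge U\}.$$

Since $U$ is uniform on $(0,1]$, we have $\tau'\sim q$. Since $F_q(\tau)\le F_p(\tau)<U$, we have $\tau'\ge\tau$.

Application code is unchanged, but the client needs access to every older version in the window. Successive reads may move backward in time, which the formal SSP condition allows.

## 5 Examples

We report no experiments. Instead we evaluate Theorem 4 on idealized versions of the two profiles measured in [1].

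**Corollary 6.** *Let $n\ge2$ and $\kappa\ge S\sqrt P$. Then:*

| Network profile $p$ | Allowed width | $N(p)$ | $N^*(p,S)$ |
|---|---|---|---|
| Lazy: uniform on $\{0,\dots,n-1\}$ | $S=An$ | $\Theta(\kappa n)$ | $\Theta\big(\kappa\,[(n/P^2)^{1/3}+1/n]\big)$ |
| Eager with fixed latency: always $n-1$ | $S\ge An$ | $\Theta(\kappa n)$ | $\Theta\big(\kappa\,[\sqrt{n/P}+n^2/S]\big)$ |

Even for $P=1$, holding reads back reduces the dependence on $n$ from linear to $n^{1/3}$ in the lazy case. With fixed latency it reduces it to $n^{1/2}$, and this requires width $\Omega(n^{3/2})$.

## 6 Related Work and Discussion

For a fixed delay, linear dependence on the delay is tight [4, 5]. Later guarantees use the mean delay or the number of workers [6, 7], or quantiles of the delay [8], generally by filtering or reweighting gradients. None of these guarantees improves when delays grow. For the unmodified update (1), Theorem 5 limits every bound of that form.

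The closest earlier work is by Mitliagkas et al. [9], who introduced the idea that staleness acts as momentum. They show that geometric staleness gives the heavy-ball recursion in expectation, and they compute rates for the *expected* iterate on quadratics. They list general staleness distributions as future work. Giladi et al. [10] also study the expected iterate, and find numerically that the stable step is inversely proportional to the mean of uniform or Gaussian delays. Our results control the expected error, cover nonquadratic objectives, and match for every network profile.

Glasgow and Wootters [11] obtain a square-root dependence on the number of machines for a variance-reduced method, in a different stochastic delay model. For scalar linear differential equations, it is known that spreading a delay around a fixed mean preserves stability [12].

Several of our tools come from control theory. The lower bound uses the conformal-mapping approach to gain margins [13], applied to optimization in [14], and a mean-square criterion of the type in [15]. The upper bound uses the dissipativity of convex delay kernels [16], multi-step inequalities of Zames–Falb type [17, 18], and a virtual iterate as in [5].

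The results have the following limits.

- They concern i.i.d. ages, constant steps and $\kappa\ge S\sqrt P$. They do not contradict the bounds of [1] for Lipschitz losses with decaying steps, or its throughput measurements.
- The constants are large and the noise floor in Theorem 3 is not optimized. The comparison applies while optimization error dominates gradient noise.
- If the update rule may be changed, explicit momentum gives a better dependence on $\kappa$ [19]. Our question is what a consistency model can achieve for a fixed rule.

## 7 Appendix

We normalize $x^*=0$ and $f(0)=0$, and write $g_c=\nabla f(x_c)$. The generating function of a profile is $\hat q(z)=\sum_kq_kz^k$.

### Lemma 1 (worst-case bound)

*Proof.* Take $a=1/(2S)$ and $\theta=1-a/\kappa$, and set $u_j=0$ for $j<0$. Smoothness gives $|g_c-u_c|^2\le a^2S\sum_{j=1}^{S-1}|u_{c-j}|^2$. The descent lemma and $|g_c|^2\ge2f(x_c)/\kappa$ then give

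$$f(x_{c+1})\le\theta f(x_c)-\frac a2\Big[(1-a)|u_c|^2-a^2S\sum_{j=1}^{S-1}|u_{c-j}|^2\Big].$$

Divide by $\theta^{c+1}$ and sum over $c<T$. Since $\theta^S\ge1/2$, we have $1-a\ge a^2S^2\theta^{-S}$, so the weighted brackets have nonnegative sum. Hence $f(x_T)\le\theta^Tf(x_0)$. ∎

### Theorem 2 (necessary conditions)

*Proof.* Fix $N>N(q,a)$ and put $R=e^{1/(2N)}$. We use $f(x)=\lambda x^2/2$ with $\lambda\in[1/\kappa,1]$ and $x_0=1$. Define

$$\phi_\lambda(z)=1-z+a\lambda z\hat q(z),\qquad H(z)=\frac{az\hat q(z)}{1-z}=a\sum_{k\ge1}F_q(k)z^k.$$

On $[0,1)$, $H$ increases from $0$ to $\infty$. Let $z_0=1-\delta_0$ be the point where $H(z_0)=1$.

**Step 1: $\phi_\lambda$ has no zero in $|z|<R$.** The means $\bar x_c=\mathbb Ex_c$ are $O(R^{-c})$, so $X(z)=\sum_{c\ge0}\bar x_cz^c$ is analytic in this disk. The sequence $y_c=1-\bar x_c$ vanishes for $c\le0$, and for $c\ge0$ it satisfies $y_{c+1}-y_c=a\lambda(1-\sum_kq_ky_{c-k})$. Taking generating functions gives

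$$\phi_\lambda(z)\big(1-(1-z)X(z)\big)=a\lambda z.$$

This excludes zeros other than $z=0$, and $\phi_\lambda(0)=1$.

**Step 2: part 1.** The ratio $\phi_{1/\kappa}/\phi_1$ omits $(-\infty,0]$ on $|z|<R$. Indeed, a value $-t$ with $t\ge0$ would give a zero of $\phi_\lambda$ at $\lambda=(1/\kappa+t)/(1+t)$. The principal square root $J$ of this ratio therefore has positive real part, and it is positive on $[0,1]$. The Schwarz–Pick lemma gives

$$\frac{|J'(z)|}{J(z)}\le\frac{2R}{R^2-z^2}\qquad(0\le z\le1).\tag{2}$$

We have $\phi_\lambda'(1)/\phi_\lambda(1)=1+\mathbb E\tau-1/(a\lambda)$. At $z=1$, inequality (2) therefore reads

$$\frac{\kappa-1}{2a}\le\frac1{\sinh(1/(2N))}\le2N.$$

Letting $N$ decrease to $N(q,a)$ proves part 1.

**Step 3: the variance caused by random reads.** Take $\lambda=1$ and write $\phi=\phi_1$. Let $1/\phi=\sum_ch_cz^c$, with $h_c=0$ for $c<0$. The variables $\xi_c=u_c-\mathbb E[u_c\mid\mathcal F_c]$ are centered and orthogonal, and

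$$x_c=\bar x_c-a\sum_{j\ge0}h_{c-1-j}\xi_j.$$

Let $\tau,\tau'\sim q$ be independent of each other and of the run. Then

$$P\,\mathbb E\xi_c^2=\tfrac12\mathbb E(x_{c-\tau}-x_{c-\tau'})^2=\operatorname{Var}(\bar x_{c-\tau})+a^2\sum_{j\ge0}\operatorname{Var}(h_{c-1-j-\tau})\,\mathbb E\xi_j^2.$$

The sum $\Sigma=\sum_c\mathbb E\xi_c^2$ is finite because $\mathbb Ex_c^2$ decays exponentially. Summing over $c\ge0$ gives

$$(P-a^2W)\,\Sigma=\sum_c\operatorname{Var}(\bar x_{c-\tau}),\qquad W=\sum_c\operatorname{Var}(h_{c-\tau})=\int\frac{1-|\hat q|^2}{|\phi|^2}.$$

The last equality is Parseval's identity. Integrals in this proof use normalized arc length on the unit circle.

If $q$ is a point mass, then $W=0$. Otherwise, let $k_0$ be its smallest age. At $c=k_0+1$, the variable $\bar x_{c-\tau}$ takes both values $1-a$ and $1$, so $(P-a^2W)\Sigma>0$. In both cases $a^2W<P$.

Let $I$ be the arc of the circle where $|1-z|\le a/2$. Since $a|\hat q|=|\phi-(1-z)|$ on the circle, we have $a^2(1-|\hat q|^2)\ge a^2/2-2|\phi|^2$ on $I$. The integrand of $W$ is nonnegative, so

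$$\int_I\frac{a^2}{|\phi|^2}\le2P+4\le6P.\tag{3}$$

**Step 4: the step size.** We claim that

$$a^2/\delta_0\le CP.\tag{4}$$

This is immediate if $a\le8\delta_0$, so assume $a>8\delta_0$. The function

$$U(z)=\log\frac{2|1+a-z|}{|\phi(z)|}$$

is harmonic near the closed unit disk. It is nonnegative on that disk, because $|\phi|\le|1-z|+a\le2|1+a-z|$. Since $\phi(z_0)=2\delta_0$, we have $U(z_0)\ge\log(a/\delta_0)$. For $0\le r<1$, write the Poisson kernel as

$$\Pi_r(z)=\frac{1-r^2}{(1-r)^2+r|1-z|^2}.$$

We first show that $\int_{I^c}\Pi_{z_0}U\le C$. If $a\ge4$, then $I^c$ is empty. If $a<4$, then $\delta_0<1/2$, and we put $z_1=1/(1+a)$. From $\phi(z_1)\ge1-z_1$ we get $U(z_1)\le\log20$. On $I^c$,

$$\Pi_{z_0}(z)\le\frac{a}{2|1-z|^2},\qquad\Pi_{z_1}(z)\ge\frac{a}{25|1-z|^2}.$$

Hence $\int_{I^c}\Pi_{z_0}U\le13\,U(z_1)\le C$.

It follows that $\int_I\Pi_{z_0}U\ge\log(a/\delta_0)-C$. Apply Jensen's inequality to $\exp(2U\mathbf 1_I)$ under the probability density $\Pi_{z_0}\le2/\delta_0$. On $I$ we have $e^U\le3a/|\phi|$, so (3) gives

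$$\frac{a^2}{C\delta_0^2}\le1+\frac2{\delta_0}\int_I\frac{9a^2}{|\phi|^2}\le1+\frac{108P}{\delta_0}.$$

This proves (4).

**Step 5: part 2.** By (4), $a\le C\sqrt P$, so $aS\le C\kappa$. Put $z_*=1-1/(2S)$. Since $z_*^S\ge1/2$,

$$1<aS\le H(z_*)\le2aS\le C\kappa.$$

Thus $\delta_0>1/(2S)$. Let $z=1-\delta$ with $1/(2S)\le\delta\le\delta_0$, so that $1\le H(z)\le C\kappa$.

On $[0,1)$ we have $J^2=(1+H/\kappa)/(1+H)$, and (2) implies $|J'|/J\le2/(1-z^2)$. Integrating from $z$ to $z_*$ gives $J(z)\le4S\delta\,J(z_*)$. Moreover, $J(z)^2\ge1/(2H(z))$ and $J(z_*)^2\le1/H(z_*)+1/\kappa\le C/(aS)$. Therefore

$$H(1-\delta)\ge\frac a{CS\delta^2}.\tag{5}$$

The same derivative bound, used pointwise, gives

$$\frac{(\kappa-1)H'}{(1+H)(\kappa+H)}\le\frac4\delta.$$

Hence $H'/H\le C_1/(2\delta)$ for an absolute $C_1\ge1$. The weights $aF_q(k)z^k/H(z)$ form a probability distribution on $k\ge1$ with mean $zH'/H$. By Markov's inequality, at least half its mass lies on $k\le C_1/\delta$. Since $F_q$ is nondecreasing,

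$$H(1-\delta)\le2ak\,F_q(k)\quad\text{for every integer }k\ge C_1/\delta.\tag{6}$$

Set $\ell=\lceil C_1/\delta_0\rceil$. The first three conclusions follow from (4), and from (5) and (6) at $\delta=\delta_0$. For $\ell\le k\le S$, the value $\delta=C_1/k$ lies in the permitted range. Combining (5) and (6) there gives $F_q(k)\ge k/(CS)$. ∎

Theorem 3 needs a lemma on the held-back reads.

### Lemma A.1

*Let $M\ge2$, $b(z)=\mathbb Ez^B$ and $t(z)=z(1-b(z))/(1-z)$. Let $z=re^{i\omega}$ with $1\le r\le1+1/(24M)$ and $|\omega|\le\pi$, and put $\Omega=1/(1+M|\omega|)$. Then*

$$\operatorname{Re}b\ge\frac{\Omega^2}C,\qquad|(1-z)b|\le\frac{12}M,\qquad|t|\le CM\Omega,\qquad\operatorname{Re}t\le CM\Omega^2.$$

*Proof.* The coefficients of $b$ are $b_k=((M-k)^3-(M-k-1)^3)/M^3$ for $k<M$, and zero afterward. They satisfy $b_0\le3/M$ and $0\le b_k-b_{k+1}\le6/M^2$. For $1\le j\le M$, the second difference $b_{j-1}-2b_j+b_{j+1}$ is at least $M^{-3}$. The second differences of $b_kr^k$ therefore satisfy

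$$\Delta_j=r^{j-1}\big[(b_{j-1}-2b_j+b_{j+1})-2(r-1)(b_j-b_{j+1})+(r-1)^2b_{j+1}\big]\ge\frac1{2M^3}.$$

Since $b_kr^k=\sum_{j=1}^M(j-k)_+\Delta_j$, the formula for the Fejér kernel gives

$$\operatorname{Re}b=\frac{b_0}2+\frac12\sum_{j=1}^M\Delta_j\frac{\sin^2(j\omega/2)}{\sin^2(\omega/2)}.$$

If $|\omega|\le2\pi/M$, each ratio with $j\le M/2$ is at least $(2j/\pi)^2$. Otherwise,

$$\sum_{j=1}^M\sin^2(j\omega/2)\ge\frac M2-\frac1{2|\sin(\omega/2)|}\ge\frac M4.$$

Both cases give the first claim.

The coefficients of $(1-z)b$ have absolute sum $2b_0$, and $r^M\le2$. This gives the second claim.

Finally, $t=\sum_{k\ge1}\Pr[B\ge k]z^k$, so $|t|\le2M$. This settles the last two claims for $|\omega|\le1/M$. For larger $|\omega|$, use $|1-z|\ge2|\omega|/\pi$ together with

$$|t|\le\frac6{|1-z|},\qquad\operatorname{Re}\frac z{1-z}\le0,\qquad\Big|\frac{zb}{1-z}\Big|\le\frac{24}{M|1-z|^2}.\qquad∎$$

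### Theorem 3 (convergence under HSSP)

*Proof.* The constants $C$ below do not depend on $\varepsilon\le1/24$, which we choose last.

**Step 1: weighted norms.** Put $\gamma=1/N_0$ and $r=e^{\gamma/2}$. Since $\gamma M\le\varepsilon$, Lemma A.1 applies. For random sequences indexed by $0,\dots,T$, define

$$\langle y,y'\rangle=\sum_{c=0}^Te^{\gamma c}\,\mathbb E[y_c\cdot y'_c],$$

with associated norm $\|\cdot\|$. Let $Z$ be the shift given by $(Zy)_c=y_{c-1}$ and $(Zy)_0=0$. Then $\|Z^j\|\le r^j\le2$ for $j\le3M$.

Let $d\nu=\mathbb E\big|\sum_{c=0}^Tr^ce^{ic\omega}g_c\big|^2\,d\omega/2\pi$ on $[-\pi,\pi]$. For any real polynomial $\psi$, Parseval's identity gives

$$\langle g,\psi(Z)g\rangle=\int\operatorname{Re}\psi(re^{i\omega})\,d\nu,\qquad\|\psi(Z)g\|^2\le\int|\psi(re^{i\omega})|^2\,d\nu.\tag{7}$$

We will bound the finite quantities

$$\Phi=\sum_{c=0}^Te^{\gamma c}\,\mathbb Ef(x_c),\qquad G=\|g\|,\qquad V^2=\int\Omega^2\,d\nu.$$

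Write $K$ for any nonnegative quantity at most $N_0^C(|x_0|^2+\sigma^2e^{\gamma T})$. Each of $2,M,\ell,1/w,a,1/a,\kappa,1/\varepsilon$ is at most $N_0^2$, so such factors can be absorbed into $K$. It suffices to prove $\Phi\le K$.

**Step 2: decomposing the update.** Write $u_c=m_c+\xi_c$, where $m_c=\mathbb E[u_c\mid\mathcal F_c]$. Independence of the workers gives $\|\xi\|^2\le4G^2/P+K$. Since $a/P\le\varepsilon w$,

$$a\|\xi\|^2\le4\varepsilon wG^2+K.\tag{8}$$

Put $v=(1-w)b(Z)g$. Then $m=Z^{\ell-1}(wg+v)+e$. The term $e_c=\Pr[\tau>c]\,g_0$ accounts for reads that predate clock $0$, and $\|e\|^2\le K$.

Lemma A.1 and (7) give $\langle g,v\rangle\ge V^2/C$ and $\|(1-Z)v\|\le12G/M$. Telescoping the latter and using $\ell/M\le\varepsilon w$, we obtain for $0\le i\le\ell$

$$Z^im=v+wZ^{\ell-1+i}g+e^{(i)},\qquad\|e^{(i)}\|\le C\varepsilon wG+\sqrt K.\tag{9}$$

In particular, $|\langle g,e^{(i)}\rangle|\le C\varepsilon wG^2+K$.

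**Step 3: bounding gradients by function values.** For a convex $1$-smooth function [19, Theorem 2.1.5],

$$f(y)\ge f(x)+\nabla f(x)\cdot(y-x)+\tfrac12|\nabla f(y)-\nabla f(x)|^2.$$

Apply this with $x=x_c$ and $y=x_{c-j}$, where $1\le j\le\ell$. Put $d^j_c=g_c-\nabla f(x_{c-j})$. Taking weighted expectations and using $e^{\gamma j}-1\le2\gamma j$ gives

$$\tfrac12\|d^j\|^2+a\sum_{i=1}^j\langle g,Z^im+Z^i\xi\rangle\le2\gamma j\Phi+K.$$

The variables $\xi_{c-i}$ with $1\le i\le\min(j,c)$ are orthogonal to one another and to $\nabla f(x_{c-j})$. Therefore

$$a\Big\langle g,\sum_{i=1}^jZ^i\xi\Big\rangle=a\Big\langle d^j,\sum_{i=1}^jZ^i\xi\Big\rangle\ge-\tfrac14\|d^j\|^2-4a^2j\|\xi\|^2.$$

Substituting (8) and (9) yields

$$\tfrac14\|d^j\|^2+\frac{ajV^2}C+aw\sum_{i=1}^j\langle g,Z^{\ell-1+i}g\rangle\le2\gamma j\Phi+C\varepsilon ajwG^2+K.\tag{10}$$

First take $j=\ell$. Each inner product in (10) is at least $-2G^2$, and $aw\ell\le\varepsilon$, so

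$$\|d^\ell\|^2\le8\gamma\ell\Phi+C\varepsilon G^2+K.$$

The sequences $g-Z^\ell g$ and $d^\ell$ differ only by $g_0$ in their first $\ell$ entries. Hence

$$\langle g,Z^\ell g\rangle\ge\tfrac12G^2-\tfrac12\|g-Z^\ell g\|^2\ge(\tfrac12-C\varepsilon)G^2-8\gamma\ell\Phi-K.$$

Now insert this into (10) with $j=1$, and use $aw\ell\le1$. For sufficiently small $\varepsilon$,

$$a(V^2+wG^2)\le C\gamma\Phi+K.\tag{11}$$

**Step 4: bounding function values by gradients.** Define the virtual iterate $y=x-a(1-w)t(Z)g$. Since $t(0)=0$, we have $y_0=x_0$, and the formula also defines $y_{T+1}$. By the definition of $t$,

$$y_{c+1}=y_c-a(g_c+\rho_c+\xi_c),\qquad\rho=m-v-wg.$$

Equation (9) with $i=0$ gives $\|\rho\|^2\le CwG^2+K$. The variables $y_c,g_c,\rho_c$ are $\mathcal F_c$-measurable. Expanding $\mathbb E|y_{c+1}|^2$ and summing with weights therefore gives

$$2\langle y,g+\rho\rangle\le\frac\gamma a\|y\|^2+CaG^2+K.$$

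Strong convexity gives $\langle x,g\rangle\ge\Phi+\|x\|^2/(2\kappa)$. Lemma A.1 and (7) give

$$\langle y,g\rangle\ge\langle x,g\rangle-CaMV^2,\qquad\|y\|\le\|x\|+CaMV.$$

Combining these,

$$\Phi+\frac{\|x\|^2}{2\kappa}\le CaMV^2+(\|x\|+CaMV)\|\rho\|+\frac\gamma a\big(\|x\|^2+Ca^2M^2V^2\big)+CaG^2+K.$$

We have $\gamma/a\le1/(4\kappa)$ and $\|x\|\|\rho\|\le\|x\|^2/(4\kappa)+\kappa\|\rho\|^2$, so the left side absorbs the terms in $\|x\|$. For the others, use $\gamma M\le1$, $Mw\ge1$ and $V\|\rho\|\le V^2+\|\rho\|^2$. This leaves

$$\Phi\le C(aM+\kappa)(V^2+wG^2)+K.$$

By (11), $\Phi\le C(M+\kappa/a)\gamma\Phi+K=C\varepsilon\Phi+K$. Choosing $\varepsilon$ with $C\varepsilon\le1/2$ completes the proof. ∎

### Theorem 4 (optimal rate for every network)

*Proof.* Both inequalities become weaker as $A$ grows, so we may treat them separately.

**Lower bound.** Let $q\succeq p$ have width at most $S$, and suppose $N(q,a)<\infty$. By part 1 of Theorem 2, it suffices to show $D(p,AS)\le C/a$.

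If $aS\le1$, the choice $\ell=n$ gives $D(p,AS)\le3S\le3/a$. Otherwise, take $\ell$ from part 2 and put $\ell'=\min(\ell,n)$. Since $F_p\ge F_q$, this value is admissible for $AS$ when $A$ is large enough. Also $F_p(\ell')=F_p(\ell)\ge1/(2a\ell)$. Thus

$$\sqrt{\frac{\ell'}P}\le\frac Ca,\qquad\frac1{PF_p(\ell')}\le\frac{2a\ell}P\le\frac Ca,\qquad\frac{\ell'^2}{AS}\le\frac Ca.$$

**Upper bound.** Let $\ell$ attain $D=D(p,S)$. Let $q$ be the HSSP profile with this $\ell$ and

$$M=\Big\lceil\frac{2S}\varepsilon\Big\rceil,\qquad w=\min\left\{\frac{F_p(\ell)}2,\ \max\Big\{\frac\ell{2S},\frac1{\sqrt{P\ell}}\Big\}\right\}.$$

Its width is at most $CS$. Admissibility gives $w\ge\ell/(2S)\ge\ell/(\varepsilon M)$.

For $k<\ell$ we have $F_q(k)=0$. For $\ell\le k\le n$,

$$F_q(k)\le w+\frac{3k}M\le\frac{F_p(\ell)}2+\frac k{2S}\le F_p(k).$$

Hence $q\succeq p$.

Take the largest step allowed by Theorem 3. Then $\varepsilon/a=\max\{w\ell,1/(Pw)\}\le2D$, so $N(q)\le C(S+\kappa D)$. Finally, $S\le\kappa/\sqrt P\le\kappa D$. ∎

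### Theorem 5 (price of eagerness)

*Proof.* By Lemma 1 and Theorem 4, every profile $q$ of width at most $S$ satisfies

$$\frac\kappa A\Big(\frac1{\sqrt P}+\frac1{AS}\Big)\le N(q)\le2S\kappa.$$

This proves the upper bound. For $S<3A^2$, taking $p=q$ proves the lower bound.

Otherwise, let $m=\lfloor S/(3A^2)\rfloor$. Let $p$ put mass $1/(3A)$ on age $0$ and the rest on age $m$. Since $F_p(m)=1/(3A)<m/(A(m+1))$, only $\ell=m+1$ is admissible for $A(m+1)$. Theorem 4 gives

$$N(p)\ge N^*(p,m+1)\ge\kappa(m+1)/A^2\ge\kappa S/C.$$

For $S'=3Am$, however, $\ell=1$ is admissible. Theorem 4 supplies an HSSP profile $q\succeq p$ of width at most $AS'\le S$ with

$$N(q)\le A\kappa\Big(\frac1{\sqrt P}+\frac{3A}P+\frac1{S'}\Big)\le\frac{C\kappa}{\min\{S,\sqrt P\}}.$$

It remains to compare variances. Since $b_k\le3/M$, the variable $B$ lies within $M/12$ of its mean with probability at most $1/2+3/M\le3/4$. The variance of $q$ is therefore at least $\frac12\operatorname{Var}B\ge M^2/1152$. As $M\ge48S'$, this exceeds $m^2$, which in turn exceeds the variance of $p$. ∎

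### Corollary 6 (examples)

*Proof.* **Fixed latency.** Only $\ell=n$ is admissible, so $D(p,S)=\Theta(\sqrt{n/P}+n^2/S)$. Theorem 4, applied with $S$ and with $\lfloor S/A\rfloor$, gives $N^*(p,S)$. Its lower bound with width $n$, together with Lemma 1, gives $N(p)=\Theta(\kappa n)$.

**Lazy profile, value of $N^*$.** Here $F_p(k)=k/n$, so every $\ell$ is admissible. The weighted AM–GM inequality gives

$$\sqrt{\ell/P}+n/(P\ell)\ge(n/P^2)^{1/3}.$$

Thus $D(p,A^2n)\ge(n/P^2)^{1/3}+1/(A^2n)$. The choice $\ell=\lceil(n^2/P)^{1/3}\rceil$ gives $D(p,n)\le C[(n/P^2)^{1/3}+1/n]$. Now apply Theorem 4.

**Lazy profile, value of $N(p)$.** For odd $j\le n$ and $z=e^{ij\pi/n}$,

$$\frac{z\hat p(z)}{1-z}=\frac{2z}{n(1-z)^2}=-\frac1{a_j},\qquad a_j=2n\sin^2\frac{j\pi}{2n}.$$

So $\phi_\lambda$ has a zero on the unit circle when $a\lambda=a_j$. It also has a zero in the closed unit disk when $a\lambda\ge n$, because the moduli of its roots have product $n/(a\lambda)$.

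Consecutive values $a_j$ have ratio at most $9\le\kappa$, and the last is at least $n$. For every $a\ge a_1$, some $\lambda\in[1/\kappa,1]$ therefore produces a zero in the closed unit disk. By Step 1 of the proof of Theorem 2, $N(p,a)<\infty$ forces $a<a_1\le\pi^2/(2n)$. Part 1 of that theorem gives $N(p)\ge(\kappa-1)n/(2\pi^2)$, which Lemma 1 matches up to a constant. ∎
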